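\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\def\Rbb{\mathbb{R}}
\def\Cbb{\mathbb{C}}
\def\half{\tfrac{1}{2}}
\def\isym{\mathfrak{i}}

\begin{document}

\title{On a short proof of Nurdin's pure cascade theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nurdin proved in 2010 that a linear quantum stochastic system is a pure cascade of one degree of freedom oscillators, connected in the order in which its modes are numbered, exactly when its drift matrix is lower $2\times2$ block triangular. He also proved that every passive system has a transfer function realization by a pure cascade of passive oscillators. This paper obtains both theorems in full by making two substitutions in one identity, which is proved by expanding a square. No equations of motion are composed and the drift matrix of a cascade is never computed. The only existence result used is that a complex square matrix has an eigenvector, a fact which the passive theorem itself implies. An example with a repeated pole is worked out in closed form.
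\end{abstract}

\section{Background and Motivation}

A coherent feedback controller has to be built from optical components once it has been designed. A particularly convenient network for this purpose is a pure cascade, in which the fields pass through a sequence of single oscillators that have no other contact with each other. Nurdin, James and Doherty \cite{NJD09} decomposed an arbitrary linear quantum stochastic system into a cascade and an additional direct interaction between the oscillators. Petersen \cite{Pet09} showed that for generic passive systems the interaction can be avoided when only the transfer function matters. Nurdin then determined exactly when the interaction is absent \cite[Theorem 4]{Nur10} and removed the genericity assumption for passive systems \cite[Theorem 7]{Nur10}. These two theorems are our subject. The later extension to generic active systems \cite{NGP16} is not considered here.

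The proofs in \cite{Nur10} calculate the block matrices of a general cascade and transport a Schur decomposition through doubled-up coordinates. The simplest proof of the passive theorem that we know of works with annihilation operators instead; see Gough and Zhang \cite[section 4.1]{GZ15} and Grivopoulos, Nurdin and Petersen \cite[Theorem 1]{GNP16}. Written out in full, it has three steps:
\begin{enumerate}
\item The stochastic differential equations of $n$ cavities are composed to find the drift matrix of their cascade.
\item The drift matrix of the given system is triangularized by Schur's theorem.
\item The two triangular matrices are matched. Below the diagonal this requires the relation between the Hermitian part of the drift matrix and the coupling matrix, a point left implicit in \cite{GNP16}.
\end{enumerate}
That argument does not give the characterization for general systems, which takes another calculation.

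Here steps 1 and 3, together with the separate calculation for general systems, are replaced by one expansion of a quadratic form (Lemma \ref{lm:sum}). We regard a system as a function of its vector of oscillator variables. If that vector is written as a sum in any way at all, the system becomes the series product of its values at the summands, up to an explicit remainder in the Hamiltonian. Splitting the vector into position and momentum pairs gives the characterization. Splitting it along a suitable orthonormal basis gives the passive theorem, with factors that are visibly passive. Only the choice of basis in step 2 survives. We prove its existence on the spot, and Remark \ref{rm:necessary} shows that this choice is forced.

The theorems and the resulting realization are Nurdin's, and several ingredients of the proof have a history. For position and momentum pairs, Lemma \ref{lm:sum} reduces to the decomposition in \cite[Theorem 5.1]{NJD09}. The matrix $N$ in the lemma represents the effective Hamiltonian $H-\frac{\isym}{2}L^\dag L$, whose one-way form for cascaded systems goes back to Carmichael \cite{Car93}. Factoring an open system along invariant subspaces of such a matrix is the idea behind the Liv\v{s}ic--Brodskii theory of colligations \cite{Bro71,DKMM23}. The basis is chosen as in the standard proof of Schur's theorem. What this paper adds is the observation that the decomposition holds for arbitrary summands, so that both theorems can be read off from it. None of the results just mentioned is assumed.

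Section \ref{sec:prelim} fixes notation and section \ref{sec:synthesis} recalls the two notions of realizability. The lemma and the characterization are proved in section \ref{sec:conditions}, and the passive theorem in section \ref{sec:passive}. Section \ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Write $\isym=\sqrt{-1}$, and let $^*$ stand for complex conjugation or the operator adjoint. For a matrix $Z$ of numbers or operators, $Z^\#$ is obtained by applying $^*$ to each entry, $Z^T$ is the transpose, and $Z^\dag=(Z^\#)^T$. Real and imaginary parts are taken entrywise, with $\Re\{X\}=(X+X^*)/2$ and $\Im\{X\}=(X-X^*)/(2\isym)$ for a single entry $X$. In particular,
\begin{equation}
-\Im\{X^*\}=\Im\{X\}=\Re\{-\isym X\}. \label{eq:reim}
\end{equation}
The $2\times2$ blocks of a $2n\times2n$ matrix $F$ are denoted by $F_{jk}$, and $F$ is \emph{lower $2\times2$ block triangular} if $F_{jk}=0$ for all $j<k$.

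\subsection{Linear quantum stochastic systems}
Consider $n$ oscillators, or modes, with position and momentum pairs $x_k=(q_k,p_k)^T$. We have $[q_k,p_k]=2\isym$, and operators of different modes commute. Put
\[
x=(x_1^T,\ldots,x_n^T)^T,\qquad
\Theta=I_n\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
All operators below are polynomials in the entries of $x$ acting on the Schwartz space, so they can be added and multiplied freely. The ordered monomials in these entries are linearly independent.

An open system with $m$ input fields is specified by a triple $(S,L,H)$. Here $S$ is a unitary $m\times m$ scattering matrix, $L$ is a column of $m$ coupling operators, and $H=H^*$ is the Hamiltonian. Additive real constants in $H$ do not affect the dynamics and will be disregarded. A \emph{linear quantum stochastic system} with $n$ degrees of freedom is a triple
\[
G=(S,Kx,\half x^TRx),\qquad
K=[\,K_1\ \cdots\ K_n\,],\quad K_k\in\Cbb^{m\times2},\quad
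R=R^T\in\Rbb^{2n\times2n}.
\]
Its Heisenberg equations are linear \cite{NJD09}, with \emph{drift matrix}
\begin{equation}
A=2\Theta F,\qquad F=R+\Im\{K^\dag K\}. \label{eq:A}
\end{equation}
For our purposes (\ref{eq:A}) may be taken as the definition of $A$.

Feeding the output of one system into another is described by the associative \emph{series product} of Gough and James \cite{GJ09},
\begin{equation}
(S_2,L_2,H_2)\triangleleft(S_1,L_1,H_1)
=\bigl(S_2S_1,\;L_2+S_2L_1,\;H_1+H_2+\Im\{L_2^\dag S_2L_1\}\bigr). \label{eq:series}
\end{equation}
For $G=(S,L,H)$ and $h=h^*$ we abbreviate $(S,L,H+h)$ to $G+h$. By (\ref{eq:series}), adding $h$ to one factor of a series product adds $h$ to the product.

\section{Synthesis by pure cascading}
\label{sec:synthesis}
A real $2n\times 2n$ matrix $V$ is \emph{symplectic} if $V\Theta V^T=\Theta$. We use the two notions of realizability of \cite{Nur10}.

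\begin{definition}
\label{df:real}
A system $G=(S,Kx,\half x^TRx)$ is a \emph{pure cascade} if $G=G_n\triangleleft\cdots\triangleleft G_1$, where each $G_k$ is a linear quantum stochastic system in $x_k$ alone. It is \emph{transfer function realizable by a pure cascade} if, for some symplectic $V$, the system
\begin{equation}
G^V=(S,KV^{-1}x,\half x^TV^{-T}RV^{-1}x) \label{eq:GV}
\end{equation}
is a pure cascade.
\end{definition}

The passage from $G$ to $G^V$ is a change of state variables, which leaves the transfer function unchanged. Since $\Theta V^{-T}=V\Theta$, the drift matrix of $G^V$ is
\begin{equation}
2\Theta V^{-T}FV^{-1}=VAV^{-1}. \label{eq:AV}
\end{equation}
In the first notion the fields visit the modes in the order $1,\ldots,n$. Other orders are covered by renumbering the modes.

\section{Conditions for a pure cascade realization}
\label{sec:conditions}
Fix a matrix $C\in\Cbb^{m\times d}$ and a Hermitian matrix $\Omega\in\Cbb^{d\times d}$. For a scattering matrix $S$ and any column $w$ of $d$ operators, define
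\[
\Gamma_S(w)=(S,\,Cw,\,\half w^\dag\Omega w),\qquad N=\Omega-\isym C^\dag C.
\]
The following lemma assumes nothing about commutation relations.

\begin{lemma}
\label{lm:sum}
For any columns $w_1,\ldots,w_n$ of $d$ operators,
\[
\Gamma_S(w_1+\cdots+w_n)
=\bigl(\Gamma_I(w_n)\triangleleft\cdots\triangleleft\Gamma_I(w_2)\triangleleft\Gamma_S(w_1)\bigr)
+\sum_{j<k}\Re\{w_j^\dag Nw_k\}.
\]
\end{lemma}

\begin{proof}
Both $\Gamma_S(y+z)$ and $\Gamma_I(z)\triangleleft\Gamma_S(y)$ have scattering matrix $S$ and coupling vector $Cy+Cz$. Expanding $\half(y+z)^\dag\Omega(y+z)$ and using (\ref{eq:reim}), the first Hamiltonian minus the second is
\[
\Re\{y^\dag\Omega z\}-\Im\{z^\dag C^\dag Cy\}=\Re\{y^\dag Nz\}.
\]
Take $y=w_1+\cdots+w_{n-1}$ and $z=w_n$, and induct on $n$.
\end{proof}

The first substitution gives \cite[Theorem 4]{Nur10}.

\begin{theorem}
\label{th:strict}
A linear quantum stochastic system $G=(S,Kx,\half x^TRx)$ is a pure cascade if and only if its drift matrix $A$ is lower $2\times2$ block triangular. In that case $G=G_n\triangleleft\cdots\triangleleft G_1$ with
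\begin{equation}
G_k=(S_k,K_kx_k,\half x_k^TR_{kk}x_k),\qquad S_1=S,\quad S_2=\cdots=S_n=I. \label{eq:Gk}
\end{equation}
\end{theorem}

\begin{proof}
Take $(C,\Omega)=(K,R)$, so that $G=\Gamma_S(x)$ and $\Re\{N\}=F$. Let $w_k$ be the column $x$ with all entries other than $q_k,p_k$ replaced by zero. Then $x=\sum_kw_k$ and $\Gamma_{S_k}(w_k)=G_k$. For $j\neq k$ the entries of $w_j$ are self-adjoint and commute with those of $w_k$, so Lemma \ref{lm:sum} reads
\begin{equation}
G=(G_n\triangleleft\cdots\triangleleft G_1)+\sum_{j<k}x_j^TF_{jk}x_k. \label{eq:remainder}
\end{equation}
The matrices $F$ and $A=2\Theta F$ have the same zero blocks, because $\Theta$ is block diagonal and invertible. This proves sufficiency.

Conversely, let $G=G_n'\triangleleft\cdots\triangleleft G_1'$ be any pure cascade. By (\ref{eq:series}),
\[
(S',L',H')\triangleleft(S'',L'',H'')=(I,L',H')\triangleleft(S'S'',S'L'',H''),
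\]
so we may move all scattering matrices into $G_1'$, whose scattering matrix is then $S$. The coupling vectors of the factors now add up to $Kx$, so that of $G_k'$ is $K_kx_k$. Hence $G_k'=G_k+h_k$, where $h_k$ involves only $x_k$. The sum in (\ref{eq:remainder}) therefore equals $\sum_kh_k$, which contains no monomial involving two different modes. Thus $F_{jk}=0$ for all $j<k$.
\end{proof}

\begin{corollary}
A linear quantum stochastic system with drift matrix $A$ is transfer function realizable by a pure cascade, in the sense of Definition \ref{df:real}, if and only if $VAV^{-1}$ is lower $2\times2$ block triangular for some symplectic $V$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:strict} to $G^V$ and use (\ref{eq:AV}).
\end{proof}

\section{Passive systems}
\label{sec:passive}
The annihilation operators $a_k=(q_k+\isym p_k)/2$ form the column $a=\Sigma x$, where
\begin{equation}
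\Sigma=I_n\otimes\half[\,1\ \ \isym\,],\qquad 4\Sigma^\dag\Sigma=I+\isym\Theta. \label{eq:Sigma}
\end{equation}
A system is \emph{passive} if it has the form $G=(S,\tilde Ka,\half a^\dag\tilde Ra)$ with $\tilde K\in\Cbb^{m\times n}$ and $\tilde R=\tilde R^\dag\in\Cbb^{n\times n}$. Its parameters in terms of $x$ are
\begin{equation}
K=\tilde K\Sigma,\qquad R=\Re\{\Sigma^\dag\tilde R\Sigma\}, \label{eq:KR}
\end{equation}
since the antisymmetric matrix $\Im\{\Sigma^\dag\tilde R\Sigma\}$ contributes only commutators, that is, a constant, to the Hamiltonian.

In this section we take $(C,\Omega)=(\tilde K,\tilde R)$, so that
\[
G=\Gamma_S(a),\qquad N=\tilde R-\isym\tilde K^\dag\tilde K.
\]
The second substitution gives \cite[Theorem 7]{Nur10}. Parts (a) and (b) below construct the cascade, without using Theorem \ref{th:strict}. Part (c) restates the result in position and momentum variables. No stability, minimality or genericity is assumed.

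\begin{theorem}
\label{th:passive}
Every passive system $G=(S,\tilde Ka,\half a^\dag\tilde Ra)$ is transfer function realizable by a pure cascade of passive oscillators. More precisely:
\begin{enumerate}
\item[(a)] There is an orthonormal basis $u_1,\ldots,u_n$ of $\Cbb^n$ such that
\begin{equation}
u_j^\dag Nu_k=0\quad\text{for all } j<k. \label{eq:basis}
\end{equation}
\item[(b)] For any such basis, put $U^\dag=[\,u_1\ \cdots\ u_n\,]$. Then, with $S_k$ as in (\ref{eq:Gk}),
\begin{equation}
\Gamma_S(U^\dag a)=G_n\triangleleft\cdots\triangleleft G_1,\qquad
G_k=\bigl(S_k,\;\tilde Ku_k\,a_k,\;\half(u_k^\dag\tilde Ru_k)\,a_k^*a_k\bigr), \label{eq:passive}
\end{equation}
and each $G_k$ is passive.
\item[(c)] The real matrix $V=4\Re\{\Sigma^\dag U\Sigma\}$ is orthogonal and symplectic, and $G^V=\Gamma_S(U^\dag a)$. The matrix $VAV^T$ is lower $2\times2$ block triangular, and the factors in (\ref{eq:passive}) are those that Theorem \ref{th:strict} assigns to $G^V$.
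\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $k=n,\ldots,1$ in turn, let $P_k$ be the orthogonal projection onto $\{u_{k+1},\ldots,u_n\}^\perp$, and let $u_k$ be a unit eigenvector of $P_kN$ acting on that subspace, with eigenvalue $\lambda_k$. For $j<k$ we get $u_j^\dag Nu_k=u_j^\dag P_kNu_k=\lambda_ku_j^\dag u_k=0$.

(b) Apply Lemma \ref{lm:sum} to $w_k=u_ka_k$. These columns add up to $U^\dag a$, and the remainder vanishes because $w_j^\dag Nw_k=(u_j^\dag Nu_k)\,a_j^*a_k=0$ for $j<k$. The factors $\Gamma_{S_k}(u_ka_k)$ are the stated $G_k$, which have the passive form.

(c) The map $\xi\mapsto\Sigma\xi$ is a real linear bijection from $\Rbb^{2n}$ to $\Cbb^n$, so there is a real matrix $V$ with $\Sigma V=U\Sigma$. By (\ref{eq:Sigma}),
\[
(I+\isym\Theta)V=4\Sigma^\dag U\Sigma,\qquad
V^T(I+\isym\Theta)V=4\Sigma^\dag U^\dag U\Sigma=I+\isym\Theta.
\]
The real part of the first equation is the stated formula for $V$. The second gives $V^TV=I$ and $V^T\Theta V=\Theta$, and hence $V\Theta V^T=\Theta$. Inserting $\Sigma V^{-1}=U^\dag\Sigma$ and (\ref{eq:KR}) into (\ref{eq:GV}) shows that $G^V$ is the passive system with parameters $\tilde KU^\dag$ and $U\tilde RU^\dag$, which is $\Gamma_S(U^\dag a)$. By (b) and Theorem \ref{th:strict}, its drift matrix $VAV^T$ is lower $2\times2$ block triangular. Finally, both (\ref{eq:passive}) and the construction (\ref{eq:Gk}) form the $k$-th factor by keeping the terms of $G^V$ that involve mode $k$ alone, so they agree.
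\end{proof}

The matrix $M=\half\Sigma\Theta\Sigma^\dag N$ of \cite{Nur10} equals $-\frac{\isym}{4}N$, and (\ref{eq:basis}) says that $UNU^\dag$ is lower triangular. Theorem \ref{th:passive} therefore covers every unitary $U$ allowed in \cite[Theorem 7]{Nur10}, with the same matrix $V$.

\begin{remark}
\label{rm:necessary}
\upshape
The existence of eigenvectors, used in (a), is itself a consequence of the factorization. Suppose that (\ref{eq:passive}) holds for some orthonormal basis. By Lemma \ref{lm:sum}, the operator $\sum_{j<k}\Re\{(u_j^\dag Nu_k)a_j^*a_k\}$ is then a constant. This forces (\ref{eq:basis}), so $u_n$ is an eigenvector of $N$. Moreover, for any complex square matrix $Z$ and large real $t$, we obtain $N=Z-\isym tI$ from the passive system with
\[
\tilde R=\half(Z+Z^\dag),\qquad
\tilde K=\bigl(tI-\tfrac{1}{2\isym}(Z-Z^\dag)\bigr)^{1/2}.
\]
Any proof of (\ref{eq:passive}) for all passive systems thus also proves that $Z$ has an eigenvector, and even a Schur form.
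\end{remark}

\begin{example}
\upshape
Let $G=(1,\,2a_1,\,a_1^*a_2+a_2^*a_1)$, a damped cavity directly coupled to a lossless one. Then
\[
\tilde K=[\,2\ \ 0\,],\qquad
\tilde R=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad
N=\begin{bmatrix}-4\isym&2\\2&0\end{bmatrix}.
\]
The matrix $N$ has the double eigenvalue $-2\isym$ and is not diagonalizable. Take the eigenvector $u_2=(1,\isym)^T/\sqrt2$ and the orthogonal vector $u_1=(1,-\isym)^T/\sqrt2$. For both values of $k$ we have $\tilde Ku_k=\sqrt2$ and $u_k^\dag\tilde Ru_k=0$, so
\[
G^V=(1,\sqrt2\,a_2,0)\triangleleft(1,\sqrt2\,a_1,0).
\]
As a check, each of these two identical cavities has transfer function $(s-1)/(s+1)$, while that of $G$ is
\[
1-\tilde K\bigl(sI+\tfrac{\isym}{2}N\bigr)^{-1}\tilde K^\dag
=1-\frac{4s}{(s+1)^2}=\Bigl(\frac{s-1}{s+1}\Bigr)^2.
\]
\end{example}

\section{Conclusions}
\label{sec:conclusions}
Writing the oscillator variables of a linear quantum stochastic system as a sum $w_1+\cdots+w_n$ turns the system into a series product with remainder $\sum_{j<k}\Re\{w_j^\dag Nw_k\}$. For the given modes, this remainder vanishes exactly when the drift matrix is lower $2\times2$ block triangular. For a passive system it can always be made to vanish by a unitary choice of modes. These two facts are the theorems of \cite{Nur10}, and the explicit factors and their passivity come from the same formula.

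\begin{thebibliography}{10}

\bibitem{NJD09}
H.~I. Nurdin, M.~R. James, and A.~C. Doherty, ``Network synthesis of linear dynamical quantum stochastic systems,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~4, pp. 2686--2718, 2009.

\bibitem{Pet09}
I.~R. Petersen, ``Cascade cavity realization for a class of complex transfer functions arising in coherent quantum feedback control,'' in \emph{Proc. European Control Conference}, 2009, pp. 190--195. Journal version: \emph{Automatica}, vol.~47, no.~8, pp. 1757--1763, 2011.

\bibitem{Nur10}
H.~I. Nurdin, ``On synthesis of linear quantum stochastic systems by pure cascading,'' \emph{IEEE Trans. Automat. Contr.}, vol.~55, 2010. Theorem numbers refer to arXiv:1003.3667.

\bibitem{NGP16}
H.~I. Nurdin, S.~Grivopoulos, and I.~R. Petersen, ``The transfer function of generic linear quantum stochastic systems has a pure cascade realization,'' arXiv:1509.05537, 2015.

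\bibitem{GZ15}
J.~E. Gough and G.~Zhang, ``On realization theory of quantum linear systems,'' arXiv:1311.1375, 2013.

\bibitem{GNP16}
S.~Grivopoulos, H.~I. Nurdin, and I.~R. Petersen, ``On transfer function realizations for linear quantum stochastic systems,'' arXiv:1609.01843, 2016.

\bibitem{Car93}
H.~J. Carmichael, ``Quantum trajectory theory for cascaded open systems,'' \emph{Phys. Rev. Lett.}, vol.~70, pp. 2273--2276, 1993.

\bibitem{Bro71}
M.~S. Brodskii, \emph{Triangular and Jordan Representations of Linear Operators}. Providence, RI: American Mathematical Society, 1971.

\bibitem{DKMM23}
V.~K. Dubovoy, B.~Kirstein, C.~M\"adler, and K.~M\"uller, ``Characteristic function of M.~S. Liv\v{s}ic and triangular models of bounded linear operators,'' arXiv:2312.17333.

\bibitem{GJ09}
J.~Gough and M.~R. James, ``The series product and its application to quantum feedforward and feedback networks,'' \emph{IEEE Trans. Automat. Contr.}, vol.~54, no.~11, pp. 2530--2544, 2009.

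\end{thebibliography}

\end{document}
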